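# SOLVING MONOTONE GAMES WITH BEST RESPONSES ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual steepest descent algorithm solves strongly convex-concave minimax problems through the players' best responses, at a linear rate independent of the dimension. We show that best responses still suffice when the zero-sum structure is weakened to monotonicity, provided that each cost is strongly convex in the player's own variable and the coupling is Lipschitz continuous. A new algorithm needs a number of best responses that is independent of the dimension, and it converges linearly on strongly monotone games. For smooth unconstrained games we also determine the price. Let $\chi$ and $\kappa$ be the ratios of the Lipschitz constant to the players' modulus of convexity and to the modulus of monotonicity. For $\chi\ge200$ and $\kappa\ge\chi^3$, the deterministic best-response complexity, in the worst case over all dimensions, is $\kappa^{\Theta(\sqrt\chi)}\ln(1/\varepsilon)$ up to a constant factor. By contrast, $O(\kappa\ln(1/\varepsilon))$ gradients suffice. The lower bound holds for two players, in games that are sums of a convex common cost and a bilinear zero-sum term.

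**Keywords.** Monotone game, Nash equilibrium, best response, minimax problem, oracle complexity, primal-dual steepest descent algorithm.

## 1. Introduction.

Let $X=X_1\times\dots\times X_N\subset\mathbb R^n$ be a product of nonempty closed convex sets. Player $i$ chooses $x_i\in X_i$ and pays a differentiable cost $c_i(x_i,x_{-i})$ that is strongly convex in $x_i$. The *best-response mapping* $B:X\to X$ has components

$$B_i(z)=\operatorname*{argmin}_{x_i\in X_i}c_i(x_i,z_{-i}), \tag{1.1}$$

and an *equilibrium* is a point $\bar x$ with $B(\bar x)=\bar x$. Put $T(x)=(\nabla_{x_i}c_i(x))_{i=1}^N$. The game is *monotone with modulus* $\lambda\ge0$ if

$$\langle T(x)-T(x'),x-x'\rangle\ge\lambda\|x-x'\|^2\quad\forall x,x'\in X, \tag{1.2}$$

and *strongly monotone* if $\lambda>0$. Since Rosen [3], this has been the standard extension of convexity-concavity to games that are not zero-sum.

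Minimax problems are the case $N=2$, $c_2=-c_1$. For two players we write $x=(u,v)$ and $B(u,v)=(G(v),F(u))$. In many large problems $F$ and $G$ decompose and are cheap to evaluate. The primal-dual steepest descent algorithm (PDSD) of Zhu and Rockafellar [2] exploits this by moving from $u$ toward $G(F(u))$ and from $v$ toward $F(G(v))$. Zhu proved that its rate depends on a single ratio.

**Theorem 1.1** [1, Theorem 3.3] (zero-sum games). *Let $c_1=-c_2$ be $C^2$, strongly convex in $u$ with modulus $\mu_1$ and strongly concave in $v$ with modulus $\mu_2$, with $\|\nabla^2_{uv}c_1\|\le M$ on $X$. If $\sigma=M^2/(\mu_1\mu_2)\ge\frac12$, then each iteration of PDSD with exact line search or step length $1/(2\sigma)$ multiplies the duality gap by at most $1-1/(4\sigma)$.*

The proof rests on the primal and dual objectives, which a general game does not have. We ask whether best responses determine the equilibrium of every monotone game at a dimension-free rate, and if so, at what cost.

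The earlier guarantees known to us for unmodified best responses need more than monotonicity. They cover contractive games [4], zero-sum games [1, 5], games whose Nikaido–Isoda function has additional convexity-concavity properties [6], and network games under further structural conditions [7]. General monotone games are solved with other information. The extragradient method uses gradients and needs $O(\kappa\ln(1/\varepsilon))$ of them, where $\kappa$ is the condition number of $T$ [8]. Proximal best-response methods ask the players to minimize altered costs [9]. The minimax methods of Wang and Li [10] and of Luo, Rodomanov and Stich [11], whose bounds isolate the coupling constant, also rely on gradients or regularized subproblems. None of these operations is available when a player is a fixed solver, or an agent whose optimal reaction is all that can be observed.

In this paper a *query* consists of choosing $z\in X$ and receiving $B(z)$. Let $\mu$ be the players' modulus of convexity, $M$ the Lipschitz constant of the coupling, and $\sigma=M^2/\mu^2$; see Assumption 2.1. We prove the following.

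1. *Best responses suffice.* For any number of players and any known convex constraints, the equilibrium of a strongly monotone game can be found to relative accuracy $\varepsilon$ with
$$(2+\sigma\mu/\lambda)^{O(\sqrt{1+\sigma})}\ln(1/\varepsilon)$$
queries. If $\lambda=0$ and an equilibrium lies within a known distance, then for fixed $\sigma$ polynomially many queries in $1/\varepsilon$ give an approximate fixed point of $B$.

2. *The degree of the polynomial must grow.* Consider unconstrained games with Lipschitz constant $L$, and put $\chi=L/\mu$ and $\kappa=L/\lambda$. For $\chi\ge200$ and $\kappa\ge\chi^3$, the optimal dimension-free bound for deterministic methods lies between $\frac1{96}\kappa^{\sqrt\chi/45}\ln(1/\varepsilon)$ and $\kappa^{O(\sqrt\chi)}\ln(1/\varepsilon)$.

3. *Theorem 1.1 has no polynomial analogue.* For strongly monotone games with $\mu=\lambda$, the factor $O(\sigma)$ of the zero-sum case becomes $\exp(\sigma^{\Theta(1)})$ for the best deterministic method as $\sigma\to\infty$. PDSD itself can fail under every step length rule.

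Several ingredients have precedents. Nested continuation in a parameter was used by Gaponenko [12] for monotone equations whose operator can be evaluated. Here the operator is never observed, and the intermediate equations need not have unique solutions. We handle this by averaging, with bookkeeping taken from the transportation formula for enlargements of monotone operators [13]. Averaging on nested time scales also appears in work on swap regret [14, 15], and our schedule of inner accuracies resembles that of multilevel Picard iteration [16]. The lower bound uses Nemirovsky's rotation argument [17] and the potential-theoretic view of Krylov methods [18]. The main new steps are the averaging inequality of Lemma 3.1 and the construction of games in Proposition 4.1.

Section 2 relates best responses to a hidden monotone mapping and states the algorithm. Section 3 proves its convergence. Section 4 constructs monotone games with prescribed linear best responses, and Section 5 derives the lower bounds. Norms are Euclidean, $P_X$ is the projection onto $X$, and $C$ denotes an absolute constant.

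## 2. The Nested Averaging Algorithm.

For $x,z\in X$ define

$$T(x\,|\,z)=\big(\nabla_{x_i}c_i(x_i,z_{-i})\big)_{i=1}^N .$$

Thus $T(x)=T(x\,|\,x)$, and $T(\cdot\,|\,z)$ is the gradient of the function $\sum_ic_i(\cdot,z_{-i})$, which $B(z)$ minimizes over $X$.

**Assumption 2.1** (standing assumption). *The costs are $C^1$ near $X$, an equilibrium $\bar x$ exists, and there are constants $\mu>0$, $M>0$ and $\lambda\in[0,\mu]$ such that (1.2) holds and, for all $x,x',z,z'\in X$,*

$$\langle T(x\,|\,z)-T(x'\,|\,z),x-x'\rangle\ge\mu\|x-x'\|^2, \tag{2.1}$$

$$\|T(x\,|\,z)-T(x\,|\,z')\|\le M\|z-z'\|. \tag{2.2}$$

*We put $\sigma=M^2/\mu^2$.*

When $\lambda>0$, an equilibrium automatically exists and is unique [19, Theorem 2.3.3]. After a rescaling of $v$ that makes $\mu_1=\mu_2$, the problems of Theorem 1.1 satisfy the assumption with $\lambda=\mu$ and the same $\sigma$. As in that theorem, no upper bound is placed on the curvature of a cost in the player's own variable.

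For $1\le\chi\le\kappa\le\infty$, let $\mathcal G(\chi,\kappa)$ be the class of games with $X=\mathbb R^n$ such that, for some $L>0$, every $T(\cdot\,|\,z)$ is $L$-Lipschitz and Assumption 2.1 holds with

$$M=L,\qquad \mu=L/\chi,\qquad\lambda=L/\kappa .$$

A method knows $X$ and the constants of the class. It learns about the costs only through queries. One query evaluates the *residual*

$$r(y)=y-B(P_Xy),\qquad y\in\mathbb R^n .$$

The residual need not be monotone, but it always makes an acute angle with a monotone mapping.

**Proposition 2.2** (a hidden monotone mapping). *The mapping $r$ is $\Lambda$-Lipschitz. There is a $4$-Lipschitz mapping $h:\mathbb R^n\to\mathbb R^n$, monotone with modulus $m$, such that $h(\bar x)=r(\bar x)=0$ and*

$$\|h(y)\|^2+\eta^2\|r(y)\|^2\le2\langle h(y),r(y)\rangle\quad\forall y\in\mathbb R^n . \tag{2.3}$$

*The constants may be chosen as follows.*

(a) *In general, $\Lambda=1+\sqrt\sigma$, $\ \eta=(1+\sigma)^{-1/2}$ and $m=\lambda/(\lambda+\sigma\mu)$.*

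(b) *In $\mathcal G(\chi,\kappa)$, $\Lambda=1+\chi$, $\ \eta=\chi^{-1/2}$ and $m=1/\kappa$.*

*Proof.* Let $x=B(z)$ and $x'=B(z')$. Optimality gives $\langle T(x\,|\,z),x-x'\rangle\le0\le\langle T(x'\,|\,z'),x-x'\rangle$. Hence, by (2.1) and (2.2),

$$\mu\|x-x'\|^2\le\langle T(x'\,|\,z')-T(x'\,|\,z),x-x'\rangle\le M\|z-z'\|\,\|x-x'\| .$$

So $B$ is $(M/\mu)$-Lipschitz, which gives $\Lambda$ in both cases.

(a) Put $\gamma=\mu/M^2$. Let $p=p(y)\in X$ be the unique solution of the strongly monotone variational inequality

$$\langle\gamma T(p)+p-y,\;x-p\rangle\ge0\quad\forall x\in X, \tag{2.4}$$

and set $h(y)=y-p(y)$. Adding (2.4) for two values of $y$ shows that $p$ is $(1+\gamma\lambda)^{-1}$-Lipschitz. Therefore $h$ is $2$-Lipschitz and monotone with modulus $\gamma\lambda/(1+\gamma\lambda)=m$. Also $p(\bar x)=\bar x$.

Fix $y$, and let $z=P_Xy$ and $w=p-B(z)=r(y)-h(y)$. Since $p\in X$, we have $\|p-z\|\le\|p-y\|=\|h\|$. Optimality of $B(z)$ and (2.1) give $\langle T(p\,|\,z),w\rangle\ge\mu\|w\|^2$. Taking $x=B(z)$ in (2.4) and using (2.2), we obtain

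$$\langle h,w\rangle\ge\gamma\langle T(p\,|\,p),w\rangle\ge\frac{\|w\|^2}{\sigma}-\frac{\|h\|\,\|w\|}{\sqrt\sigma}\ge\frac{\|w\|^2}{2\sigma}-\frac{\|h\|^2}2 .$$

Consequently $\|r\|^2=\|h+w\|^2\ge(1+1/\sigma)\|r-h\|^2$. This says that $\|r-h\|^2\le(1-\eta^2)\|r\|^2$, which is (2.3).

(b) Put $h=2T/(L+\mu)$. It is $4$-Lipschitz and monotone with modulus at least $\lambda/L$. The mapping $T(\cdot\,|\,y)$ is the $L$-Lipschitz gradient of a $\mu$-strongly convex function, and it vanishes at $B(y)$. The standard inequality for such gradients [20, Theorem 2.1.12] gives

$$(L+\mu)\langle T(y),r(y)\rangle\ge\|T(y)\|^2+L\mu\|r(y)\|^2 .$$

Multiply by $4/(L+\mu)^2$ and note that $4L\mu/(L+\mu)^2\ge1/\chi$. $\square$

In both cases $\eta\le1$ and $m\le1\le\Lambda$. From (2.3) we also have

$$\|h(y)\|\le2\|r(y)\|,\qquad\|r(y)\|\le2\|h(y)\|/\eta^2 . \tag{2.5}$$

The algorithm treats the equations $r(y)+ty=b$ for decreasing values of $t$. For large $t$ they can be solved by contraction. For a smaller $t$ we run a fixed-point iteration that calls the solver of the preceding level. This iteration may fail to contract. When it does, the average of its last two outputs turns out to be an adequate substitute for a solution.

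The outputs are therefore *mixtures*, that is, finitely supported probability distributions $\pi$ on $\mathbb R^n$. With $Y$ distributed according to $\pi$, write

$$y_\pi=\mathbb E\,Y,\qquad r_\pi=\mathbb E\,r(Y),\qquad e_t(\pi,b)=r_\pi+ty_\pi-b .$$

Only the two vectors $y_\pi$ and $r_\pi$ have to be stored.

Fix a final parameter $t_*\in(0,1]$ and put

$$t_l=(1+\eta/20)^{J-l}\,t_*,\qquad l=0,\dots,J,$$

where $J$ is the least integer for which $t_0\ge2\Lambda$. The inputs of the following procedure are a level $l$, a vector $b$, a bound $\rho\ge\|b-t_l\bar x\|$, and an integer $k\ge0$ that specifies the accuracy.

**Nested Averaging Algorithm** $\mathrm{NA}(l,b,\rho,k)$.

**Step 0** (base level and initialization). *If $l=0$, set $y_0=b/t_0$ and $y_j=(b-r(y_{j-1}))/t_0$ for $j=1,\dots,k$, and return the point mass at $y_k$. Otherwise set*

$$\delta=t_{l-1}-t_l=\eta t_l/20,\qquad y_0=b/t_l,\qquad j=1 .$$

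**Step 1** (two inner solves with feedback). *Set $b_j=b+\delta y_{j-1}$ and compute*

$$\pi'=\mathrm{NA}(l-1,\;b_j,\;8\rho,\;j+2),$$

$$\pi''=\mathrm{NA}\big(l-1,\;b_j-e_{t_{l-1}}(\pi',b_j),\;8\rho,\;j+2\big).$$

*Set $\pi_j=\frac12(\pi'+\pi'')$, $\ y_j=y_{\pi_j}$, $\ d_j=\delta\|y_j-y_{j-1}\|$ and $\varepsilon_j=2^{1-j}\rho$.*

**Step 2** (contraction test). *If $j\ge2$ and $d_j>\varepsilon_j$, return $\frac12(\pi_{j-1}+\pi_j)$.*

**Step 3** (accuracy test). *If $j=k+3$, return $\pi_j$. Otherwise increase $j$ by one and go to Step 1.*

The mapping $h$ does not appear in the algorithm. It is used only in the analysis.

## 3. Global Linear Convergence of the Algorithm.

This section uses the game only through Proposition 2.2. For a mixture $\pi$, put $h_\pi=\mathbb E\,h(Y)$ and

$$\Gamma_\pi=\mathbb E\langle h(Y),Y\rangle-\langle h_\pi,y_\pi\rangle=\tfrac12\,\mathbb E\langle h(Y)-h(Y'),Y-Y'\rangle\ge0,$$

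where $Y'$ is an independent copy of $Y$. Define the *defect* and the *error* by

$$D_t(\pi)=\|h_\pi\|^2+\eta^2\|r_\pi\|^2-2\langle h_\pi,r_\pi\rangle+2t\,\Gamma_\pi,$$

$$E_t(\pi,b)=D_t(\pi)+4\|e_t(\pi,b)\|^2 .$$

Both may be negative. By (2.3), a point mass has $D_t\le0$. Because $\Gamma_\pi\ge0$, the defect is nondecreasing in $t$.

**Lemma 3.1** (averaging). *Let $\pi=\frac12(\pi'+\pi'')$ and $t>0$.*

(a) *For every $b$,*

$$E_t(\pi,b)\le\tfrac12E_t(\pi',b)+\tfrac12E_t(\pi'',b)-\tfrac18\eta^2t^2\|y_{\pi'}-y_{\pi''}\|^2 . \tag{3.1}$$

(b) *If $E_t(\pi',b)\le\varepsilon^2$ and $E_t\big(\pi'',\,b-e_t(\pi',b)\big)\le\varepsilon^2$, then*

$$D_t(\pi)+6\|e_t(\pi,b)\|^2\le\varepsilon^2 . \tag{3.2}$$

*Proof.* Write $\Delta y=\frac12(y_{\pi'}-y_{\pi''})$, define $\Delta r$ and $\Delta h$ in the same way, and put $\Delta e=\Delta r+t\Delta y$. Then $\Gamma_\pi=\frac12(\Gamma_{\pi'}+\Gamma_{\pi''})+\langle\Delta h,\Delta y\rangle$. Expanding the other quadratic terms gives

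$$\begin{aligned}D_t(\pi)-\tfrac12D_t(\pi')-\tfrac12D_t(\pi'')&=-\|\Delta h\|^2-\eta^2\|\Delta r\|^2+2\langle\Delta h,\Delta e\rangle\\&\le\|\Delta e\|^2-\eta^2\|\Delta r\|^2 .\end{aligned} \tag{3.3}$$

The term $4\|e_t(\pi,b)\|^2$ equals the average of its values at $\pi'$ and $\pi''$, minus $4\|\Delta e\|^2$. So $E_t(\pi,b)$ lies below the average of the two errors by at least

$$3\|\Delta e\|^2+\eta^2\|\Delta r\|^2\ge\tfrac12\eta^2\|\Delta e-\Delta r\|^2=\tfrac12\eta^2t^2\|\Delta y\|^2 .$$

This proves (a).

For (b), let $e'=e_t(\pi',b)$ and $e''=e_t(\pi'',b-e')$. Then $e_t(\pi,b)=\frac12e''$ and $\Delta e=e'-\frac12e''$. By (3.3),

$$D_t(\pi)\le\varepsilon^2-2\|e'\|^2-2\|e''\|^2+\big(2\|e'\|^2+\tfrac12\|e''\|^2\big)=\varepsilon^2-6\|e_t(\pi,b)\|^2 .\qquad\square$$

**Lemma 3.2** (optimality estimate). *For every mixture $\pi$, every $b$ and every $t>0$,*

$$2\|e_t(\pi,b)\|^2+\eta^2\|r_\pi\|^2+2tm\|y_\pi-\bar x\|^2\le E_t(\pi,b)+2\|b-t\bar x\|^2 . \tag{3.4}$$

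*Proof.* By monotonicity and Jensen's inequality,

$$\Gamma_\pi+\langle h_\pi,y_\pi-\bar x\rangle=\mathbb E\langle h(Y),Y-\bar x\rangle\ge m\|y_\pi-\bar x\|^2 .$$

Put $a=r_\pi+t(y_\pi-\bar x)=e_t(\pi,b)+(b-t\bar x)$. Substituting the bound on $\Gamma_\pi$ into the defect, we get

$$D_t(\pi)-\eta^2\|r_\pi\|^2-2tm\|y_\pi-\bar x\|^2\ge\|h_\pi\|^2-2\langle h_\pi,a\rangle\ge-\|a\|^2 .$$

Now use $\|a\|^2\le2\|e_t(\pi,b)\|^2+2\|b-t\bar x\|^2$. $\square$

**Lemma 3.3** (accuracy and cost). *If $\|b-t_l\bar x\|\le\rho$, then $\mathrm{NA}(l,b,\rho,k)$ makes at most $128^l\,2^k$ queries and returns a mixture $\pi$ with*

$$E_{t_l}(\pi,b)\le4^{-k}\rho^2 .$$

*Proof.* We use induction on $l$. For $l=0$, put $e_j=r(y_j)+t_0y_j-b$. Then $\|e_0\|=\|r(y_0)-r(\bar x)\|\le\Lambda\rho/t_0\le\rho/2$. Moreover $y_j-y_{j-1}=-e_{j-1}/t_0$ and $e_j=r(y_j)-r(y_{j-1})$, so $\|e_j\|\le\frac12\|e_{j-1}\|$. The point mass at $y_k$ has error at most $4\|e_k\|^2\le4^{-k}\rho^2$, and it costs $k+1\le2^k$ queries.

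Let $l\ge1$, and write $t=t_l$ and $s=t_{l-1}=t+\delta$. Consider iteration $j$, and suppose that $d_i\le\varepsilon_i$ for all $i<j$.

We first check that both inner calls receive a valid bound. Since $b_1=sy_0=(s/t)b$, we have $\|b_1-s\bar x\|\le\frac{21}{20}\rho$, and therefore

$$\|b_j-s\bar x\|\le\tfrac{21}{20}\rho+\sum_{i<j}d_i\le\tfrac72\rho .$$

The induction hypothesis applies to the first call and gives $E_s(\pi',b_j)\le4^{-j-2}(8\rho)^2=\varepsilon_j^2$. By (3.4), $\|e_s(\pi',b_j)\|^2\le\frac12\rho^2+\frac{49}4\rho^2\le16\rho^2$. So the vector passed to the second call is within $8\rho$ of $s\bar x$, and that call also has error at most $\varepsilon_j^2$. Lemma 3.1(b) yields

$$D_s(\pi_j)+6\|e_s(\pi_j,b_j)\|^2\le\varepsilon_j^2 . \tag{3.5}$$

For $j=1$, (3.4) and (3.5) give $2\|e_s(\pi_1,b_1)\|^2+\eta^2\|r_{\pi_1}\|^2\le9\rho^2$. Hence

$$d_1=\frac\delta s\,\|e_s(\pi_1,b_1)-r_{\pi_1}\|\le\frac\eta{20}\cdot\frac{6\rho}\eta\le\varepsilon_1 .$$

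Together with the test in Step 2, this shows that our supposition holds at every iteration that is executed.

We now pass from $s$ to $t$. We have $D_t\le D_s$ and

$$e_t(\pi_j,b)=e_s(\pi_j,b_j)+\delta(y_{j-1}-y_j).$$

Using $4\|a+a'\|^2\le6\|a\|^2+12\|a'\|^2$ and (3.5), we obtain

$$E_t(\pi_j,b)\le\varepsilon_j^2+12d_j^2 . \tag{3.6}$$

If the procedure returns in Step 3, then $d_j\le\varepsilon_j=2^{-k-2}\rho$, and the error is at most $13\varepsilon_j^2\le4^{-k}\rho^2$. If it returns in Step 2, then $d_{j-1}\le\varepsilon_{j-1}=2\varepsilon_j$ and $\varepsilon_j<d_j$. Since $\eta t=20\delta$, (3.1) and (3.6) bound the error of the returned mixture by

$$\tfrac12\big(52\varepsilon_j^2+\varepsilon_j^2+12d_j^2\big)-50d_j^2\le0 .$$

Finally, the number of queries is at most $2\sum_{j=1}^{k+3}128^{l-1}2^{j+2}\le128^l\,2^k$. $\square$

Since $\ln(1+\eta/20)\ge\eta/21$ and $21\ln128<102$, a call with $l=J$ and $k=0$ makes at most

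$$128^J\le128\,(2\Lambda/t_*)^{102/\eta} \tag{3.7}$$

queries.

**Theorem 3.4** (strongly monotone games). *Let Assumption 2.1 hold with $\lambda>0$, and let $x^0\in X$. Set $t_*=m/6$, $R=2\|r(x^0)\|/m$, $y^0=x^0$, and*

$$y^{\nu+1}=y_\pi,\quad\text{where }\ \pi=\mathrm{NA}(J,\;t_*y^\nu,\;2^{-\nu}t_*R,\;0).$$

*Then $\|y^\nu-\bar x\|\le2^{-\nu}R$ for all $\nu$. For $0<\varepsilon\le\frac12$, a point $x\in X$ with $\|x-\bar x\|\le\varepsilon\|x^0-\bar x\|$ is obtained after at most*

(a) *$(2+\sigma\mu/\lambda)^{C\sqrt{1+\sigma}}\,\ln(1/\varepsilon)$ queries in general;*

(b) *$\kappa^{C\sqrt\chi}\,\ln(1/\varepsilon)$ queries for games in $\mathcal G(\chi,\kappa)$ with $2\le\kappa<\infty$.*

*Proof.* By strong monotonicity of $h$ and (2.5),

$$\|x^0-\bar x\|\le\|h(x^0)\|/m\le R\le(2\Lambda/m)\|x^0-\bar x\| .$$

Suppose that $\|y^\nu-\bar x\|\le2^{-\nu}R$. Lemmas 3.2 and 3.3 give

$$2t_*m\|y^{\nu+1}-\bar x\|^2\le3\,(2^{-\nu}t_*R)^2 .$$

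With $t_*=m/6$, this is $\|y^{\nu+1}-\bar x\|\le2^{-\nu-1}R$.

We may therefore take $x=P_Xy^\nu$ with $\nu=\lceil\log_2(2\Lambda/(m\varepsilon))\rceil$. By (3.7) the number of queries is at most

$$1+128\,(12\Lambda/m)^{102/\eta}\,\big\lceil\log_2(2\Lambda/(m\varepsilon))\big\rceil .$$

The constants of Proposition 2.2 satisfy $\Lambda/m\le2(1+\sigma\mu/\lambda)^2$ in case (a) and $\Lambda/m\le2\kappa^2$ in case (b). Both bounds follow. $\square$

Without strong monotonicity we measure accuracy by the residual.

**Theorem 3.5** (monotone games). *Let Assumption 2.1 hold with $\lambda=0$, let a bound $R\ge\|x^0-\bar x\|$ be known, and let $0<\varepsilon\le\frac12$. Put $t_*=(\varepsilon\eta^3/20)^2$, $\pi=\mathrm{NA}(J,t_*x^0,t_*R,0)$ and $x=P_Xy_\pi$. Then*

$$\|x-B(x)\|\le\varepsilon R .$$

*The number of queries is at most $((2+\sigma)/\varepsilon)^{C\sqrt{1+\sigma}}$ in general, and at most $(\chi/\varepsilon)^{C\sqrt\chi}$ in $\mathcal G(\chi,\infty)$.*

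*Proof.* Write $t=t_*$ and $\rho=tR$. Lemmas 3.2 and 3.3 give $D_t(\pi)\le\rho^2$ and $\eta^2\|r_\pi\|^2\le3\rho^2$. Hence

$$\|h_\pi-r_\pi\|^2+2t\Gamma_\pi=D_t(\pi)+(1-\eta^2)\|r_\pi\|^2\le4\rho^2/\eta^2 .$$

It follows that $\|h_\pi\|\le4tR/\eta$ and $\Gamma_\pi\le2tR^2/\eta^2$.

For every $z$, monotonicity gives

$$0\le\mathbb E\langle h(z)-h(Y),z-Y\rangle=\langle h(z)-h_\pi,z-y_\pi\rangle+\Gamma_\pi .$$

Take $z=y_\pi-w/8$ with $w=h(y_\pi)-h_\pi$. Since $h$ is $4$-Lipschitz, the last inner product is at most $-\|w\|^2/16$. So $\|w\|\le4\sqrt{\Gamma_\pi}\le6\sqrt t\,R/\eta$, and $\|h(y_\pi)\|\le10\sqrt t\,R/\eta$. Because $B(x)\in X$, (2.5) now gives

$$\|x-B(x)\|\le\|y_\pi-B(x)\|=\|r(y_\pi)\|\le20\sqrt t\,R/\eta^3=\varepsilon R .$$

The query bounds follow from (3.7). $\square$

## 4. Monotone Games with Prescribed Best Responses.

We next construct strongly monotone games whose best responses are linear outside a small ball, with a spectrum that almost encircles the point $1$.

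Identify $\mathbb R^{2d}$ with $\mathbb C^d$, under the real inner product $\langle u,v\rangle=\operatorname{Re}\sum_i\bar u_iv_i$. The transpose of a complex diagonal matrix, regarded as a real linear mapping, is its complex conjugate. For $0<\alpha\le1$ and $0<\rho_0\le\rho_1:=\alpha^2/100$, define the slit annulus

$$\Omega=\{\zeta\in\mathbb C:\ \rho_0\le|\zeta|\le\rho_1,\ |\arg\zeta|\le\pi-\alpha\}. \tag{4.1}$$

**Proposition 4.1** (realization of linear best responses). *Let $Z$ be a diagonal matrix with diagonal entries in $\Omega$, and let $\delta>0$. There are a convex $C^2$ function $\Phi$ on $\mathbb C^d\times\mathbb C^d$ and a skew-symmetric mapping $K$ such that the game*

$$c_1(u,v)=\Phi(u,v)+\langle u,Kv\rangle,\qquad c_2(u,v)=\Phi(u,v)-\langle u,Kv\rangle \tag{4.2}$$

*has the following properties.*

(a) *It belongs to $\mathcal G(\chi,\kappa)$ with $\chi=200/\alpha^2$ and $\kappa=160/(\alpha^2\rho_0)$, and its equilibrium is the origin.*

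(b) *Its best responses satisfy $F(v)=G(v)=v-Zv$ whenever $\|v\|\ge\delta$.*

*Proof.* We begin with a smoothed version of $\frac12\max\{\|w+z\|^2,\|w-z\|^2\}$. Let $\psi(s)=|s|$ for $|s|\ge1$, and $\psi(s)=(3+6s^2-s^4)/8$ for $|s|\le1$. This function is even and $C^2$, and it satisfies

$$|\psi'|\le1,\qquad0\le\psi''\le\tfrac32,\qquad0\le\psi(s)-s\psi'(s)\le\tfrac38 .$$

Put $\beta=\alpha^2/26$ and $\tau=(\rho_0\delta)^2/10$. For $\xi=(w,z)$ define

$$q=\beta\|\xi\|^2+\tau,\qquad s=\langle w,z\rangle/q,\qquad\Theta(w,z)=\tfrac12\|\xi\|^2+q\,\psi(s).$$

The second derivative of $\Theta$ in the direction $\xi'=(w',z')$ is

$$\|\xi'\|^2+2\psi'(s)\langle w',z'\rangle+2\beta\big(\psi(s)-s\psi'(s)\big)\|\xi'\|^2+\frac{\psi''(s)}q\Big(\langle w',z\rangle+\langle w,z'\rangle-2\beta s\langle\xi,\xi'\rangle\Big)^2 .$$

The last term vanishes unless $|s|\le1$, and it lies between $0$ and $\frac32(1+2\beta)^2\|\xi'\|^2/\beta$. Since $\beta\le1/26$, we conclude that

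$$(\|w'\|-\|z'\|)^2\le\nabla^2\Theta(\xi)[\xi',\xi']\le(3/\beta)\|\xi'\|^2 . \tag{4.3}$$

Furthermore,

$$\nabla\Theta(w,z)=(w-z,\;z-w)\quad\text{whenever }\langle w,z\rangle\le-q . \tag{4.4}$$

Next we choose the matrices. For each diagonal entry $\zeta=|\zeta|e^{i\varphi}$ of $Z$, with $|\varphi|\le\pi-\alpha$, let the corresponding entry of a diagonal matrix $W$ be

$$\omega=(10/\alpha)\,|\zeta|\,e^{i\varphi/2}.$$

Since $\cos(\varphi/2)\ge\sin(\alpha/2)\ge2\alpha/5$, we have

$$\operatorname{Re}\omega\ge4|\zeta|,\qquad\operatorname{Re}(\bar\zeta\omega)\ge4|\zeta|^2 . \tag{4.5}$$

Define diagonal matrices, with real parts taken entrywise, by

$$A=W(2I-Z)^{-1},\qquad H=(I-A)^T(Z+W),$$

$$S=(\operatorname{Re}H)\big(\operatorname{Re}(I-Z)\big)^{-1},\qquad K=H-S(I-Z).$$

The entries of $S$ are real and those of $K$ are purely imaginary. So $S$ is symmetric and $K$ is skew-symmetric.

An entry $a$ of $A$ satisfies $|a|\le|\omega|\le0.1$ and $|a|\,|\zeta+\omega|\le110|\zeta|^2/\alpha^2\le1.1|\zeta|$. By (4.5), the corresponding entry of $H$ has real part at least $1.9|\zeta|$. Its modulus is at most $1/8$. Therefore

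$$\rho_0I\preceq S\preceq I,\qquad\|K\|\le1,\qquad\|A\|\le0.1 .$$

Now set

$$\Phi(u,v)=\Theta\big(u-v,\;A(u+v)\big)+\tfrac12\langle u,Su\rangle+\tfrac12\langle v,Sv\rangle .$$

To prove (a), note that $T(u,v)=\nabla\Phi(u,v)+(Kv,Ku)$, and that the second summand is a skew-symmetric linear mapping. As $\Theta$ is convex, $T$ is monotone with modulus $\lambda=\rho_0$. Also $T(0)=0$. The lower bound in (4.3) shows that each cost is strongly convex in the player's own variable, with modulus at least $(1-\|A\|)^2\ge\mu:=4/5$. The mapping $(u,v)\mapsto(u-v,A(u+v))$ has norm at most $\sqrt2$, so $T$ has Lipschitz constant at most $6/\beta+2\le L:=160/\alpha^2$. For two players this implies that $T(x\,|\,z)$ is $L$-Lipschitz in each of its two arguments. Thus (a) holds.

To prove (b), let $\|v\|\ge\delta$ and $u=(I-Z)v$. The arguments of $\Theta$ are then $w=-Zv$ and $z=Wv$. By (4.5) and $\|Zv\|\ge\rho_0\delta$,

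$$q\le\tfrac{101}{26}\|Zv\|^2+\tfrac1{10}\|Zv\|^2\le4\|Zv\|^2\le-\langle w,z\rangle .$$

Hence (4.4) applies, and

$$\nabla_uc_1(u,v)=-(I-A)^T(Z+W)v+S(I-Z)v+Kv=0 .$$

So $G(v)=(I-Z)v$. Finally, $\Theta$ is even in $w$, which gives $c_2(u,v)=c_1(v,u)$ and $F=G$. $\square$

**Example 4.2** (failure of PDSD and of best-response dynamics). Take $d=1$, $\alpha=1$, $\rho_0=\rho_1$, and let $Z$ be multiplication by $\zeta=e^{2i}/100$. This gives a strongly monotone $C^2$ game in which each player has two real variables. Both $\zeta$ and $2\zeta-\zeta^2$ have negative real part. Hence, for $|u|\ge\delta$ and every step length $s\ge0$,

$$|u+s(F(u)-u)|\ge|u|,\qquad|u+s(G(F(u))-u)|\ge|u| .$$

Every candidate iterate of PDSD arises from steps of these two kinds. So if $\min\{|u|,|v|\}$ starts at $\delta$ or above, it never decreases, whatever rules choose the step lengths and the updates. From a starting point with $u=v$ and $|u|\ge\delta$, damped best-response iteration fails in the same way for every sequence of step lengths, and the dynamics $\dot x=B(x)-x$ spirals out to infinity.

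## 5. Lower Bounds for Deterministic Methods.

For the games of Section 4, a query reveals products with $Z$ but not with its transpose. The next lemma shows that polynomials in $Z$ make very slow progress.

**Lemma 5.1** (polynomials on the slit annulus). *Suppose that $\rho:=\rho_0/\rho_1\le\frac14$, and let $k\ge0$ be an integer. There are a diagonal matrix $Z_0$ with diagonal entries in $\Omega$ and a unit vector $\xi$ such that*

$$\|p(Z_0)\xi\|\ge\exp(-48k\rho^{1/\alpha})$$

*for every real polynomial $p$ of degree at most $k$ with $p(0)=1$.*

*Proof.* We first show that every polynomial $p$ of degree at most $k$ with $|p|\le1$ on $\Omega$ satisfies

$$\ln|p(0)|\le48k\rho^{1/\alpha}. \tag{5.1}$$

For this purpose rescale $\Omega$ so that its radii are $\rho$ and $1$. Bernstein's inequality says that a polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has modulus at most $\max_\pm|z\pm\sqrt{z^2-1}|^k\le(2|z|+1)^k$ at $z\in\mathbb C$. Since $[\frac12,1]\subset\Omega$, the substitution $z=4\zeta-3$ gives $\ln|p|\le k\ln15\le3k$ on the unit disk.

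Let $a=\max\{0,\ \max_{|\zeta|\le\rho}\ln|p(\zeta)|\}$. On the slit $\{-se^{i\varphi}:\rho\le s\le1,\ |\varphi|\le\alpha\}$, consider the harmonic function

$$2\big(3k\,s^{1/\alpha}+a\,(\rho/s)^{1/\alpha}\big)\cos(\varphi/\alpha).$$

Because $\cos1>\frac12$, it is at least $3k$ on the outer arc and at least $a$ on the inner arc. It is nonnegative on the two straight sides, which lie in $\Omega$. By the maximum principle, it dominates the subharmonic function $\ln|p|$ throughout the slit.

Take $s=4^\alpha\rho\in[\rho,1]$. The circle $|\zeta|=s$ is covered by the slit and $\Omega$, so $\ln|p|\le24k\rho^{1/\alpha}+a/2$ on the whole circle. A second use of the maximum principle gives $a\le24k\rho^{1/\alpha}+a/2$. This proves (5.1).

Now let $p^*$ minimize $\max_\Omega|p|^2$ over the real polynomials of degree at most $k$ with $p(0)=1$. By (5.1), the minimum is at least $\exp(-96k\rho^{1/\alpha})$. The subdifferential of this convex objective is the convex hull of the gradients of the functions $p\mapsto|p(\zeta)|^2$ at the maximizing points $\zeta$. Hence there are finitely many maximizing points $\zeta_i$, and weights $w_i\ge0$ with sum one, such that $p^*$ also minimizes $\sum_iw_i|p(\zeta_i)|^2$, with the same minimum value. Take $Z_0=\operatorname{diag}(\zeta_i)$ and $\xi=(\sqrt{w_i})_i$. $\square$

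A deterministic method may choose each query, and its output, as an arbitrary function of the earlier answers. No linear span condition is imposed.

**Theorem 5.2** (lower bound). *Let $\chi\ge200$, $\ 2\chi^2\le\kappa<\infty$, and let $k\ge0$ be an integer. There is a dimension in which the following holds. For every deterministic method making at most $k$ queries, some two-player $C^2$ game in $\mathcal G(\chi,\kappa)$ has an equilibrium with $\|\bar x\|=\sqrt2$ for which the output $\hat x$ satisfies*

$$\|\hat x-\bar x\|\ge\exp\!\Big(-96\,k\,(\chi^2/\kappa)^{\sqrt\chi/15}\Big)\,\|\bar x\| . \tag{5.2}$$

*Proof.* Put $\alpha=\sqrt{200/\chi}$ and $\rho_0=160/(\alpha^2\kappa)$. Then $\rho=\rho_0/\rho_1=0.4\chi^2/\kappa\le\frac14$ and $1/\alpha\ge\sqrt\chi/15$. Take $Z_0$ and $\xi\in\mathbb C^d$ from Lemma 5.1 for degree $2k$, and let $\delta=\exp(-96k\rho^{1/\alpha})$. It suffices to prove that $\|\hat x-\bar x\|\ge\delta\sqrt2$.

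Each player's space is $\mathbb C^d\oplus\mathcal H$, where $\mathcal H=\mathbb C^{k+1}$ has a real orthonormal basis $f_1,\dots,f_{2k+2}$. Let $Z=Z_0\oplus\rho_1I$. With spans taken over $\mathbb R$, define

$$\mathcal K_j=\operatorname{span}\{Z\xi,\dots,Z^j\xi\},\qquad\mathcal W_j=\mathcal K_j\oplus\operatorname{span}\{f_1,\dots,f_j\},$$

and $\mathcal K_0=\mathcal W_0=\{0\}$. Lemma 5.1 gives

$$\|v-\xi\|\ge\delta\quad\forall v\in\mathcal K_{2k}\oplus\mathcal H . \tag{5.3}$$

Let $c_1,c_2$ be the costs that Proposition 4.1 provides for $Z$ and $\delta$. For a real orthogonal mapping $Q$, consider the game with costs $c_i(Q^Tu-\xi,\;Q^Tv-\xi)$. It belongs to $\mathcal G(\chi,\kappa)$, and its equilibrium is $\bar x=(Q\xi,Q\xi)$. Either player's best response to a strategy $v$ of the other is

$$v-QZ(Q^Tv-\xi),\quad\text{provided that }\|Q^Tv-\xi\|\ge\delta . \tag{5.4}$$

We may assume that exactly $k$ queries are made. Regard them as $2k$ successive evaluations of this common best-response mapping, at points $v_1,\dots,v_{2k}$.

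We construct $Q$ while the method runs. Suppose that $Q$ has been defined isometrically on $\mathcal W_{j-1}$, in such a way that all its orthogonal extensions produce the same first $j-1$ answers. These answers determine $v_j$. Choose a unit vector $Qf_j$, orthogonal to $Q\mathcal W_{j-1}$, such that

$$v_j\in Q(\mathcal W_{j-1}\oplus\mathbb Rf_j).$$

Then extend $Q$ isometrically to $\mathcal W_j$. By (5.3), formula (5.4) applies at $v_j$. The vector $Z(Q^Tv_j-\xi)$ is now determined and lies in $\mathcal W_j$. So the $j$th answer is also the same for all orthogonal extensions, which completes the induction.

The $2k$ answers determine the output $\hat x=(\hat u,\hat v)$. Choose $Qf_{2k+1}$ and $Qf_{2k+2}$ in the same manner, so that $Q^T\hat u$ and $Q^T\hat v$ lie in $\mathcal K_{2k}\oplus\mathcal H$, and complete $Q$ arbitrarily. By (5.3), both $\|\hat u-Q\xi\|$ and $\|\hat v-Q\xi\|$ are at least $\delta$. $\square$

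The theorem remains true if each query also reports the players' optimal values. Indeed, subtracting $\min_{x_i}c_i(x_i,x_{-i})$ from $c_i$ makes those values zero and changes neither $T$ nor $B$.

By the *complexity* of a task on a class of games we mean the least number of queries with which, in every dimension, some deterministic method performs the task on all games of the class.

**Corollary 5.3** (best-response complexity). *Let $0<\varepsilon\le\frac12$.*

(a) *For $\chi\ge200$ and $\chi^3\le\kappa<\infty$, the complexity of achieving $\|x-\bar x\|\le\varepsilon\|x^0-\bar x\|$ on $\mathcal G(\chi,\kappa)$ lies between*

$$\tfrac1{96}\,\kappa^{\sqrt\chi/45}\ln(1/\varepsilon)\qquad\text{and}\qquad\kappa^{C\sqrt\chi}\ln(1/\varepsilon).$$

(b) *For $\chi\ge200$ and $\varepsilon\le1/(8\chi^2)$, the complexity of achieving $\|x-B(x)\|\le\varepsilon R$ on $\mathcal G(\chi,\infty)$, given $R\ge\|x^0-\bar x\|$, lies between*

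$$\tfrac1{140}\,(4\chi^2\varepsilon)^{-\sqrt\chi/15}\qquad\text{and}\qquad(\chi/\varepsilon)^{C\sqrt\chi}.$$

(c) *For $\sigma\ge10^{10}$, the complexity of the task in (a), on the games that satisfy Assumption 2.1 with this $\sigma$ and with $\mu=\lambda$, lies between*

$$\tfrac1{96}\exp(\sigma^{1/8}/26)\ln(1/\varepsilon)\qquad\text{and}\qquad\exp(C\sqrt\sigma\ln\sigma)\ln(1/\varepsilon).$$

*Proof.* The upper bounds come from Theorems 3.4 and 3.5. For the lower bounds take $x^0=0$. By (5.2), relative accuracy $\varepsilon$ on $\mathcal G(\chi,\kappa)$ requires

$$k\ge\tfrac1{96}\,(\kappa/\chi^2)^{\sqrt\chi/15}\ln(1/\varepsilon). \tag{5.5}$$

Part (a) follows because $\kappa/\chi^2\ge\kappa^{1/3}$.

For (b), take $\kappa=1/(4\varepsilon)$ and $R=\sqrt2$. In $\mathcal G(\chi,\kappa)$, Proposition 2.2(b) and (2.5) give $\|x-\bar x\|\le2\kappa\|x-B(x)\|$. On the games of Theorem 5.2, a residual of at most $\varepsilon R$ therefore yields relative accuracy $\frac12$. Apply (5.5) with that accuracy.

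For (c), take $\kappa=\sqrt\sigma$ and $\chi=\sqrt{\kappa/2}\ge200$. A game in $\mathcal G(\chi,\kappa)$ still satisfies Assumption 2.1 when $\mu$ is lowered to $\lambda$, and its ratio $M^2/\mu^2$ is then $\kappa^2=\sigma$. In (5.5) we have $2^{\sqrt\chi/15}\ge\exp(\sigma^{1/8}/26)$. $\square$

In the stated ranges, parts (a) and (b) determine the degree of the complexity in $\kappa$ and in $1/\varepsilon$ up to an absolute factor. Part (c) shows that the dimension-free character of Theorem 1.1 extends to all strongly monotone games satisfying Assumption 2.1, while its polynomial dependence on $\sigma$ does not.

Some questions remain open. With constraints or unbounded curvature, the degree in $\mu/\lambda$ is located only between the orders $\sigma^{1/4}$ and $\sigma^{1/2}$, and the exponents in (c) do not match. The lower bounds concern deterministic methods in high dimension. Finally, the constants in Section 3 are large, so the algorithm as stated establishes a complexity bound and is not proposed for practical use.
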